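# A SHORT CONVERGENCE PROOF FOR A FRACTIONAL STEP SCHEME IN OPTIMAL HARVESTING

Claude

*Autonomous unpublished manuscript*

We give a short proof of Aniţa's convergence theorem for a fractional step approximation of a separable age-dependent harvesting problem with bounded effort and a nonnegative $C^1$ crowding term. For the logarithm of the state the scheme telescopes, and one Gronwall inequality shows that weak limit points of the approximating optimal efforts are optimal. The same inequality gives an $O(\varepsilon)$ error bound for the optimal harvest, where $\varepsilon$ is the step length.

**Keywords:** age-structured population, optimal harvesting, fractional step scheme, error estimate, bang-bang control

## 1. Introduction

Let $p(a,t)$ be the density of a population with respect to age $a\in(0,a_\dagger)$ at time $t\in(0,T)$, where $a_\dagger$ and $T$ are finite. Aniţa (2000) studies the model

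$$\begin{cases} p_t+p_a+\mu(a,t)p+\Phi\big(t,\int_0^{a_\dagger}p(a,t)\,\mathrm da\big)p=-u(t)p,\\[2pt] p(0,t)=\int_0^{a_\dagger}\beta(a,t)p(a,t)\,\mathrm da,\qquad p(a,0)=p_0(a). \end{cases} \tag{1}$$

The coefficients $\beta$, $\mu$ and $\Phi$ describe births, natural deaths and deaths due to crowding. The effort $u$ is chosen in

$$\mathcal U=\{v\in L^\infty(0,T);\ 0\le v(t)\le L\ \text{a.e.}\},\qquad 0<L<+\infty,$$

so as to maximize the harvest $\int_0^T\!\int_0^{a_\dagger}u(t)w(a)p(a,t)\,\mathrm da\,\mathrm dt$, where $w$ is a positive integrable weight.

Under the hypotheses of that paper, $p(a,t)=y(t)\tilde p(a,t)$, where $\tilde p$ is the bounded positive solution of (1) for $\Phi=0$ and $u=0$. With $P_0(t)=\int_0^{a_\dagger}\tilde p\,\mathrm da$ and $m(t)=\int_0^{a_\dagger}w\tilde p\,\mathrm da$, the harvesting problem becomes the case $y_0=1$ of

$$\text{(P)}\qquad \text{Maximize}\quad \phi(u)=\int_0^T m(t)u(t)y^u(t)\,\mathrm dt,\qquad u\in\mathcal U,$$

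where $y^u$ solves, in the sense of Carathéodory,

$$y'+\Phi\big(t,P_0(t)y\big)y=-u(t)y,\qquad y(0)=y_0>0. \tag{2}$$

The convergence theorem is a statement about (P). We need only the following hypotheses, both of which hold in Aniţa's setting:

(H1) $P_0,\,m\in L^\infty(0,T)$ are nonnegative;

(H2) $\Phi:[0,T]\times[0,+\infty)\to[0,+\infty)$ is of class $C^1$.

The main result of (Aniţa, 2000), Theorem 2 there, asserts that weak limit points of optimal controls for a fractional step approximation of (P) are optimal for (P), and that the corresponding harvests converge. Its proof rests on two lemmas. The first, on the continuity of $u\mapsto y^u$, is proved by extracting a weak limit of the nonlinear term and identifying it. The second states the convergence of the scheme in $BV([0,T])$, and for its proof the reader is sent to the method of (Aniţa, 1998), which we cite through that account. Here both lemmas are replaced by one inequality, proved in full. It needs no bound on variations and no compactness argument for the states, and it also gives a rate.

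For product formulas in optimal control we refer to (Barbu, 1988). The idea of treating a splitting scheme as one equation whose two parts run on different clocks comes from (Gyöngy and Krylov, 2003). Its version for ordinary differential equations is in (Friz and Oberhauser, 2011, Section 2.1), where the example is credited to T. Lyons. A related interpretation by impulsive controls is given in (Beauchard *et al.*, 2024). For the present scheme, taking logarithms reduces this idea to the explicit identity (7) below, so no time change or stability theorem is needed. The integral form of the unsplit equation is already used in (Aniţa, 2000, eqn. (7)).

Section 2 introduces the logarithmic variable, and Section 3 proves the convergence theorem. Section 4, which that proof does not use, recovers the existence of optimal controls and, under an extra condition on $m$, the bang-bang form of the approximating ones.

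## 2. The Logarithmic Form of (P)

Put

$$g(t,x)=\Phi\big(t,P_0(t)e^x\big).$$

By (H1) and (H2), for every $R\in\mathbb R$ there is $K>0$ such that

$$0\le g(t,x)\le K,\qquad \Big|\frac{\partial g}{\partial x}(t,x)\Big|\le K,\qquad \text{for all } x\le R \text{ and a.e. } t, \tag{3}$$

because $P_0(t)e^x$ then stays in a bounded interval.

Let $c\in L^\infty(0,T)$. A solution of $y'+\Phi(t,P_0y)y=cy$ with a positive initial value stays positive, since it solves a linear homogeneous equation. Hence $x=\ln y$ transforms this equation into

$$x'=c(t)-g(t,x).$$

As $x'\le\|c\|_\infty$, a solution stays in a half-line $x\le R$, where (3) applies. It therefore exists up to time $T$, is unique, and depends continuously on its initial value. In particular, $x=\ln y^u$ satisfies

$$x(t)=\ln y_0-\int_0^t\big[g(s,x(s))+u(s)\big]\,\mathrm ds\le\ln y_0. \tag{4}$$

## 3. Convergence of the Fractional Step Scheme

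Fix any $\gamma\in C([0,T])$. For a positive integer $N$, let $\varepsilon=T/N$ and $t_i=i\varepsilon$. The approximating problem is

$$(\mathrm P_\varepsilon)\qquad \text{Maximize}\quad \phi_\varepsilon(u)=\int_0^T m(t)u(t)y_\varepsilon^u(t)\,\mathrm dt,\qquad u\in\mathcal U.$$

Here $y_\varepsilon^u$ is determined by $y(0-)=y_0$ and, for $i=0,\dots,N-1$,

$$\begin{cases} y'+\gamma(t)y=-u(t)y, & t\in(t_i,t_{i+1}),\\ y(t_i+)=F\big(t_{i+1}-;t_i,y(t_i-)\big), \end{cases} \tag{5a}$$

where $F(\,\cdot\,;t_i,\xi)$ solves

$$\begin{cases} F'+\Phi\big(t,P_0(t)F\big)F=\gamma(t)F, & t\in(t_i,t_{i+1}),\\ F(t_i+)=\xi. \end{cases} \tag{5b}$$

By Section 2, these functions are well defined and positive. We compare the scheme with (2), allowing the two controls to differ.

**Lemma 1.** *Under (H1) and (H2) there is a constant $C$ such that, for all $\varepsilon=T/N$ and all $u,v\in\mathcal U$,*

$$\int_0^T|y_\varepsilon^v-y^u|\,\mathrm dt\le C\Big(\varepsilon+\int_0^T\delta(t)\,\mathrm dt\Big),\qquad\text{where } \delta(t)=\Big|\int_0^t(v-u)\,\mathrm ds\Big|. \tag{6}$$

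*Proof.* Let $x=\ln y^u$, $z=\ln y_\varepsilon^v$, and $f(t)=\ln F\big(t;t_i,y_\varepsilon^v(t_i-)\big)$ for $t\in(t_i,t_{i+1})$. Define

$$A(t)=\ln y_0+\int_0^t\big[\gamma(s)-g(s,f(s))\big]\,\mathrm ds,\qquad B(t)=\int_0^t\big[\gamma(s)+v(s)\big]\,\mathrm ds.$$

On each step, the scheme (5) reads

$$f'=A',\quad f(t_i+)=z(t_i-),\qquad\quad z'=-B',\quad z(t_i+)=f(t_{i+1}-).$$

If $z(t_i-)=A(t_i)-B(t_i)$, as is the case for $i=0$, it follows that

$$f(t)=A(t)-B(t_i),\qquad z(t)=A(t_{i+1})-B(t),\qquad t\in(t_i,t_{i+1}). \tag{7}$$

Then $z(t_{i+1}-)=A(t_{i+1})-B(t_{i+1})$, so (7) holds for every $i$ by induction.

Since $g\ge0$ and $v\ge0$, for all $s,t\in[0,T]$ we have

$$A(t)-B(s)\le\ln y_0+\int_s^t\gamma(\sigma)\,\mathrm d\sigma\le R:=\ln y_0+T\|\gamma\|_\infty.$$

Thus $f,z\le R$ by (7), and $x\le R$ by (4). Take $K$ from (3) for this $R$. Then $A$ and $B$ are Lipschitz with constant $M=\|\gamma\|_\infty+K+L$, so by (7) both $f$ and $z$ lie within $M\varepsilon$ of $A-B$. In $A-B$ the function $\gamma$ cancels, and (4) gives

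$$A(t)-B(t)-x(t)=\int_0^t(u-v)\,\mathrm ds+\int_0^t\big[g(s,x(s))-g(s,f(s))\big]\,\mathrm ds.$$

Consequently $r=\max\{|f-x|,\,|z-x|\}$ satisfies

$$r(t)\le M\varepsilon+\delta(t)+K\int_0^t r(s)\,\mathrm ds\qquad\text{a.e.}$$

As in Gronwall's lemma, the derivative of $e^{-Kt}\int_0^t r\,\mathrm ds$ is then at most $M\varepsilon+\delta(t)$, whence

$$\int_0^T r\,\mathrm dt\le e^{KT}\Big(MT\varepsilon+\int_0^T\delta\,\mathrm dt\Big).$$

Finally, $|y_\varepsilon^v-y^u|=|e^z-e^x|\le e^Rr$, and $R$, $K$, $M$ do not depend on $\varepsilon$, $u$, $v$. ∎

Let $u_\varepsilon^*$ be any optimal control for $(\mathrm P_\varepsilon)$, and set $C_1=CL\|m\|_\infty$. We can now prove Aniţa's theorem, together with error bounds.

**Theorem 1.** *Assume (H1) and (H2), and let $u^*$ be a weak limit point of $\{u_\varepsilon^*\}$ in $L^2(0,T)$ as $\varepsilon\to0^+$. Then $u^*$ is optimal for (P) and, for every $\varepsilon=T/N$,*

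$$|\phi_\varepsilon(u_\varepsilon^*)-\phi(u^*)|\le C_1\varepsilon,\qquad 0\le\phi(u^*)-\phi(u_\varepsilon^*)\le2C_1\varepsilon. \tag{8}$$

*In particular, both $\phi_\varepsilon(u_\varepsilon^*)$ and $\phi(u_\varepsilon^*)$ tend to $\phi(u^*)$ as $\varepsilon\to0^+$.*

*Proof.* Let $d=\sup_{\mathcal U}\phi$, which is finite by (4). Lemma 1 with $v=u$ gives $|\phi_\varepsilon-\phi|\le C_1\varepsilon$ on $\mathcal U$. The two suprema therefore differ by at most $C_1\varepsilon$, and so

$$|\phi_\varepsilon(u_\varepsilon^*)-d|\le C_1\varepsilon,\qquad 0\le d-\phi(u_\varepsilon^*)\le2C_1\varepsilon. \tag{9}$$

Since $\mathcal U$ is closed and convex in $L^2(0,T)$, it contains $u^*$. It remains to show that $\phi(u^*)=d$.

Let $\varepsilon\to0^+$ along a sequence for which $u_\varepsilon^*\to u^*$ weakly, and apply Lemma 1 with $v=u_\varepsilon^*$ and $u=u^*$. Then $\delta(t)\to0$ for every $t$, and $\delta\le LT$. By dominated convergence, the right-hand side of (6) tends to zero. Hence

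$$\phi_\varepsilon(u_\varepsilon^*)-\phi(u^*)=\int_0^T mu_\varepsilon^*\big(y_\varepsilon^{u_\varepsilon^*}-y^{u^*}\big)\,\mathrm dt+\int_0^T my^{u^*}(u_\varepsilon^*-u^*)\,\mathrm dt\longrightarrow0, \tag{10}$$

the first integral by (6) and the second by weak convergence. Comparison with (9) gives $\phi(u^*)=d$. ∎

**Remark.** Under (H1) and (H2), the order of the first bound in (8) cannot be improved. Take $\Phi=0$ and $m=\gamma=1$. Then $\phi(u)=y_0\big(1-\exp(-\int_0^Tu\,\mathrm dt)\big)$ is maximal at $u\equiv L$, while (7) gives $y_\varepsilon^u(t)=e^{t_{i+1}-t}y^u(t)$ on $(t_i,t_{i+1})$. Therefore

$$\phi_\varepsilon(u_\varepsilon^*)-\phi(u^*)\ge\phi_\varepsilon(L)-\phi(L)\ge\tfrac12LTy_0e^{-LT}\varepsilon.$$

## 4. Optimal Controls for $(\mathrm P_\varepsilon)$

Aniţa (2000, Section 4) also proves a maximum principle for $(\mathrm P_\varepsilon)$, and deduces from it the form of the optimal controls when

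(H3) $m\in C^1([0,T])$, $m>0$ and $\gamma>m'/m$ on $[0,T]$.

That principle is a separate result, which we neither use nor reprove. The form of the controls follows directly from a comparison of the "most rapid approach" type (Spence and Starrett, 1975).

**Theorem 2.** *Under (H1) and (H2), Problems $(\mathrm P_\varepsilon)$ and (P) have optimal controls. If (H3) also holds, then for every optimal control $u$ of $(\mathrm P_\varepsilon)$ there are points $\tau_i\in[t_i,t_{i+1}]$, $i=0,\dots,N-1$, such that*

$$u=L\ \text{ a.e. on }(t_i,\tau_i),\qquad u=0\ \text{ a.e. on }(\tau_i,t_{i+1}). \tag{11}$$

*Proof.* On the step $(t_i,t_{i+1})$ we have

$$y_\varepsilon^u(t)=y_\varepsilon^u(t_i+)\exp\Big(-\int_{t_i}^t\gamma\,\mathrm ds-U(t)\Big),\qquad U(t)=\int_{t_i}^tu\,\mathrm ds. \tag{12}$$

The set $\mathcal U$ is weakly sequentially compact in $L^2(0,T)$, so $(\mathrm P_\varepsilon)$ has a maximizing sequence $u_n$ with a weak limit $u\in\mathcal U$. By (12), the continuity of $F$ in $\xi$ and induction on $i$, we get $y_\varepsilon^{u_n}\to y_\varepsilon^u$ pointwise on each step, one-sided end values included. These states are bounded by $e^R$. Decomposing as in (10) gives $\phi_\varepsilon(u_n)\to\phi_\varepsilon(u)$, so $u$ is optimal. The optimal controls so obtained have a weak limit point as $\varepsilon\to0^+$, and it solves (P) by Theorem 1.

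Now assume (H3), let $u$ be optimal for $(\mathrm P_\varepsilon)$, and fix $i$. The function $h(t)=m(t)\exp(-\int_{t_i}^t\gamma\,\mathrm ds)$ has $h'<0$. By (12) and integration by parts, the harvest on this step equals

$$y_\varepsilon^u(t_i+)\Big[h(t_{i+1})\big(1-e^{-U(t_{i+1})}\big)+\int_{t_i}^{t_{i+1}}|h'(t)|\big(1-e^{-U(t)}\big)\,\mathrm dt\Big]. \tag{13}$$

On this step only, replace $u$ by the control (11) with $\tau_i=t_i+U(t_{i+1})/L$. Neither $y_\varepsilon^u(t_i+)$ nor $U(t_{i+1})$ changes, so the harvest on every other step stays the same. The function $U(t)$ is replaced by

$$\min\{L(t-t_i),\,U(t_{i+1})\}\ge U(t).$$

Unless these two continuous functions coincide, (13) increases strictly. By optimality they coincide, which is (11). ∎

## 5. Conclusion

Under (H1) and (H2), the convergence theorem follows from the single estimate (6). With equal controls, this estimate bounds the error in the harvest. With weakly convergent controls, it shows that the limit is optimal. If (H3) also holds, the approximating optimal efforts are bang-bang with at most one switch inside each step, and using them in (P) loses at most $2C_1\varepsilon$ of the optimal harvest.
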